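\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}_H^o}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A short proof of the large parameter limit theorems for homogeneous normalized random measures with independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homogeneous normalized random measures with independent increments (hNRMIs) are Bayesian nonparametric priors that generalize the Dirichlet process. Zhang, Feng and Hu gave a central limit theorem, a functional central limit theorem and a Berry--Esseen bound for them as the concentration parameter $a$ tends to infinity. We prove these results under the same moment conditions by working directly with the centered completely random measure. One Taylor expansion of its characteristic function gives the Gaussian limit, Doob's inequality gives tightness, and Esseen's smoothing inequality on the line gives the rate $a^{-1/2}$. No chaining and no multivariate Berry--Esseen theorem is needed. The functional limit holds in the uniform norm, and the Berry--Esseen bounds hold for all $a>0$ with explicit constants.
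\end{abstract}

\section{Introduction}

Dividing a completely random measure (CRM) by its total mass produces a normalized random measure with independent increments (NRMI) \citep{RLP}. The homogeneous ones include the Dirichlet process \citep{Ferguson} and the normalized inverse Gaussian process \citep{LMP}. Such a prior has a mean measure $H$ and a concentration parameter $a$, which governs how close a draw is to $H$.

The fluctuations around $H$ for large $a$ have been studied by several methods. \citet{James} obtained a Brownian bridge limit for the Dirichlet process, indexed by a Vapnik--Chervonenkis class, from empirical process theory. \citet{AZ11,AZ13} used the explicit marginal laws of the Dirichlet and normalized inverse Gaussian processes, and \citet{HZ} applied the method of moments to stick-breaking priors. The closest work, and the only treatment of general hNRMIs known to us, is that of \citet*{ZFH}. They split the CRM into $\lfloor a\rfloor$ independent copies and a remainder, and approximate test functions by step functions. They then invoke the moment criterion of \citet{BW} for tightness and the high-dimensional central limit theorem of \citet{KR} for the multivariate rate. Our numbering of their results and our comments refer to the arXiv version of March 2024; we have not seen the text of the later journal version.

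In this paper we give a simpler proof of their central limit theorem and functional central limit theorem (their Theorem 6), and of the accompanying Berry--Esseen bound (their Theorem 11). Everything is reduced to the normal approximation of a single real random variable, in three steps.
\begin{enumerate}
\item The integral of a bounded function against the CRM has an explicit characteristic function. Expanding it once replaces both the splitting and the step functions.
\item Doob's inequality controls the oscillation of the centered CRM within a slab by its value on the whole slab. Tightness then follows from the one-dimensional limit and a union bound, with no moment of the CRM beyond the second.
\item After the denominator is cleared, the distribution function of an hNRMI on disjoint sets is the probability that a vector with independent coordinates lies in a convex set. Sections of a convex set by lines are intervals, so one-dimensional bounds suffice.
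\end{enumerate}

The individual devices are classical, and our contribution is this reduction. The Fourier estimate is the textbook one \citep{Feller}. Applying Doob's inequality one coordinate at a time is due to \citet{Wichura}, who used it for weak convergence of multiparameter partial sums, and to \citet{Cairoli}. \citet{VW} likewise derive tightness from it under second moments. Clearing the denominator of a ratio goes back at least to \citet{Geary}. It is used for exact laws of NRMI means by \citet{RLP} and for Kolmogorov bounds by \citet{EA}. Exchanging independent variables one at a time is Lindeberg's device. The use of Slutsky's theorem for the total mass is as in \citet{James} and \citet{ZFH}.

Section \ref{sec:nrmi} recalls hNRMIs and states the one proposition that we need about CRMs. Section \ref{sec:main} contains the limit theorems, and Section \ref{sec:disc} a brief discussion. Complete proofs are in the supplementary materials, Section \ref{sec:supp}.

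\section{Normalized random measures with independent increments}\label{sec:nrmi}

\subsection{Construction of hNRMIs}

Let $H$ be a non-atomic probability measure on a Polish space $\X$. We write $\ip{\xi}{f}=\int f\,d\xi$, and $\|f\|_p$ for the norm of $L^p(H)$. Let $\rho$ be a measure on $(0,\infty)$ of infinite mass with $\int (s\wedge1)\,\rho(ds)<\infty$, and put
\[
\tau_k=\int_0^\infty s^k\rho(ds),\qquad \tilde\tau_k=\int_1^\infty s^k\rho(ds).
\]
If $\tilde\tau_k<\infty$, then $\tau_1,\dots,\tau_k$ are finite and positive. Given a Poisson random measure $N$ on $[0,\infty)\times(0,\infty)\times\X$ with mean measure $d\zeta\,\rho(ds)H(dx)$, the CRM and the hNRMI with concentration parameter $a>0$ are
\[
\tilde\mu_a(A)=\int_0^a\!\int_0^\infty\!\!\int_A s\,N(d\zeta,ds,dx),\qquad P=\frac{\tilde\mu_a}{\tilde\mu_a(\X)}.
\]
Almost surely $0<\tilde\mu_a(\X)<\infty$, and the restrictions of $\tilde\mu_a$ to disjoint sets are independent. For bounded measurable $g$, Campbell's theorem \citep[Section 3.2]{Kingman} states that
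\begin{equation}\label{eq:campbell}
\E e^{\ii\ip{\tilde\mu_a}{g}}=\exp\Big\{a\iint\big(e^{\ii sg(x)}-1\big)\rho(ds)H(dx)\Big\},
\end{equation}
and that $\ip{\tilde\mu_a}{g}$ has mean $a\tau_1\ip Hg$ if $\tilde\tau_1<\infty$ and variance $a\tau_2\|g\|_2^2$ if $\tilde\tau_2<\infty$.

\subsection{Representation through the centered CRM}

Assume $\tilde\tau_2<\infty$ and define
\[
G_a=\frac{\tilde\mu_a-a\tau_1H}{\sqrt{a\tau_2}},\qquad
\varepsilon=\frac{\sqrt{\tau_2}}{\tau_1\sqrt a},\qquad
Q_{H,a}=\frac{P-H}{\varepsilon}.
\]
Thus $G_a$ is a finite signed measure, and $\ip{G_a}{g}$ has mean $0$ and variance $\|g\|_2^2$. Since $\tilde\mu_a=a\tau_1(H+\varepsilon G_a)$,
\begin{equation}\label{eq:ratio}
Q_{H,a}=\frac{G_a-G_a(\X)H}{V_a},\qquad\text{where}\quad V_a=1+\varepsilon G_a(\X)>0\quad\text{a.s.}
\end{equation}

Let $\Phi$ be the standard normal distribution function and let $\beta=\tau_3/\tau_2^{3/2}$. For $t\in\R^d$, let $I_t=\prod_{j=1}^d(-\infty,t_j]$.

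\begin{proposition}\label{prop}
Suppose $\tilde\tau_2<\infty$, and let $g$ be bounded and measurable.
\begin{itemize}
\item[(i)] $\ip{G_a}{g}\overset{d}{\to}N(0,\|g\|_2^2)$ as $a\to\infty$.
\item[(ii)] If $\tilde\tau_3<\infty$ and $\|g\|_2>0$, then for all $a>0$ and $t\in\R$,
\[
\Big|\PP\big(\ip{G_a}{g}\le t\big)-\Phi\Big(\frac{t}{\|g\|_2}\Big)\Big|\le\frac{4\beta}{\sqrt a}\,\frac{\|g\|_3^3}{\|g\|_2^3}.
\]
\item[(iii)] Let $\X=\R^d$. For a Borel set $S$, put $M_a(S)=\sup_{t\in\R^d}|G_a(S\cap I_t)|$. Then for all $r>0$,
\[
\limsup_{a\to\infty}\PP\big(M_a(S)>2r\big)\le\frac{3\cdot4^d\,H(S)^2}{r^4}.
\]
\end{itemize}
\end{proposition}

The point of (iii) is the square on $H(S)$, which makes the bound small even when summed over a fine partition. It comes from the fourth moment of the Gaussian limit, so $G_a$ itself need not have a fourth moment.

\section{Main results}\label{sec:main}

\subsection{Strong law of large numbers}

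Fix any sequence $(f_i)_{i\ge1}$ of bounded measurable functions on $\X$ and set
\[
\mathsf d(\xi_1,\xi_2)=\sum_{i\ge1}2^{-i}\big(|\ip{\xi_1}{f_i}-\ip{\xi_2}{f_i}|\wedge1\big).
\]
This includes the metric of \citet{ZFH}. The next result is their Theorem 4. We record it for completeness, with essentially their proof, and do not use it later.

\begin{theorem}\label{thm:slln}
If $\tilde\tau_1<\infty$, then $\mathsf d(P,H)\to0$ almost surely as $a\to\infty$. If moreover $\X=\R$, then $\sup_t|P(I_t)-H(I_t)|\to0$ almost surely.
\end{theorem}

\subsection{CLT and functional CLT for hNRMIs}

The $H$-Brownian bridge $\B$ is the centered Gaussian process, indexed by bounded measurable functions, with
\[
\E\big[\ip{\B}{f}\ip{\B}{g}\big]=\ip H{fg}-\ip Hf\ip Hg .
\]
Sets are identified with their indicators. Since $\B$ is not a measure, convergence with respect to $\mathsf d$ is understood by identifying $\xi$ with the sequence $(\ip{\xi}{f_i})_{i\ge1}\in\R^{\mathbb N}$, which is all that $\mathsf d$ depends on.

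Let $A_1,\dots,A_n$ be disjoint Borel sets with $p_i=H(A_i)\in(0,1)$. Put
\[
\bD_a=\Big(\frac{Q_{H,a}(A_i)}{\sqrt{p_i(1-p_i)}}\Big)_{i=1}^n,
\]
and let $\bZ\sim N(0,\Sigma)$, where
\[
\Sigma_{ii}=1,\qquad \Sigma_{ij}=-\sqrt{\frac{p_ip_j}{(1-p_i)(1-p_j)}}\quad(i\ne j).
\]

\begin{theorem}\label{thm:clt}
If $\tilde\tau_2<\infty$, then the following hold as $a\to\infty$.
\begin{itemize}
\item[(i)] (Central limit theorem) $\bD_a\overset d\to\bZ$.
\item[(ii)] (Functional central limit theorem) $Q_{H,a}$ converges weakly to $\B$ with respect to $\mathsf d$. If $\X=\R^d$, then the process $t\mapsto Q_{H,a}(I_t)$ converges weakly to $t\mapsto\B(I_t)$ for the uniform norm, and hence in $D(\R^d)$ with the Skorohod topology.
\end{itemize}
\end{theorem}

The one-dimensional marginals of $H$ are allowed to have atoms.

\begin{remark}
For tightness, \citet{ZFH} evaluate a mixed fourth moment of $Q_{H,a}$ by the Gaussian formula, up to an error $o(1)$. The criterion of \citet{BW} needs control of this error uniformly over small sets, so that route requires a further estimate. Here we pass to the limit on finitely many fixed sets, and the question of uniformity does not arise.
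\end{remark}

\subsection{Berry--Esseen bound}

We write $F_X$ for the distribution function of a random variable or vector $X$, and $p_0=1-p_1-\dots-p_n$.

\begin{theorem}\label{thm:be}
If $\tilde\tau_3<\infty$, then the following hold for every $a>0$.
\begin{itemize}
\item[(i)] Let $f$ be bounded and measurable, and let $\bar f=f-\ip Hf$. If $\|\bar f\|_2>0$, then
\[
\sup_{t\in\R}\big|F_{\ip{Q_{H,a}}{f}}(t)-F_{\ip{\B}{f}}(t)\big|\le\frac{14\beta}{\sqrt a}\,\frac{\|\bar f\|_3^3}{\|\bar f\|_2^3}.
\]
If $\|\bar f\|_2=0$, the left side is zero.
\item[(ii)] For the vectors $\bD_a$ and $\bZ$ above,
\[
\sup_{\bt\in\R^n}\big|F_{\bD_a}(\bt)-F_{\bZ}(\bt)\big|\le\frac{\beta}{\sqrt a}\Big(2n+8\sum_{0\le i\le n,\ p_i>0}p_i^{-1/2}\Big).
\]
\end{itemize}
\end{theorem}

Part (ii) includes the case $p_0=0$, in which $\Sigma$ is singular. As in \citet{ZFH}, the constants depend on $\rho$ only through $\tau_2$ and $\tau_3$, and are chosen after $f$ and the sets $A_i$.

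\begin{remark}
The constants must depend on $f$ and on the sets. Suppose that $f\ge0$ has positive integral and vanishes outside a set of $H$-measure $p<1$. Then $\ip{Q_{H,a}}f\ge-\ip Hf/\varepsilon$, and $\ip Hf\le\|\bar f\|_2\sqrt{p/(1-p)}$ by the Cauchy--Schwarz inequality. So the distance in (i) is at least $\Phi\big(-\varepsilon^{-1}\sqrt{p/(1-p)}\big)$, which tends to $1/2$ as $p\to0$ with $a$ fixed. This applies to indicators and to continuous bump functions.
\end{remark}

\begin{remark}
\citet{ZFH} treat the denominator separately, using their Lemma 13 in the form $\PP(|V_a-1|>a^{-1/2})=O(a^{-1/2})$. That estimate does not hold: by Proposition \ref{prop}(i), the probability tends to $2\Phi(-\tau_1/\sqrt{\tau_2})>0$. Clearing the denominator makes it unnecessary, and confirms the rate that they state.
\end{remark}

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:clt} and \ref{thm:be} use the independence of the CRM over disjoint subsets of $\X$, rather than the independence of its increments in $a$. The latter leads to sums of independent random measures, to which general theorems such as those of \citet{Ziegler} apply. Those theorems reach larger index classes, but rest on entropy and chaining. Our argument is shorter because it exploits the product structure of the sets $I_t$ and the disjointness of the sets $A_i$. It gives no rate for the functional limit in the uniform norm.

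\section{Supplementary materials}\label{sec:supp}

\subsection{Standard facts and the space $D(\R^d)$}\label{sec:facts}

Besides the basic calculus of weak convergence, we use three textbook facts.

\smallskip\noindent
\emph{Doob's inequality.} A nonnegative submartingale $(U_k)_{k=1}^m$ satisfies $\E\max_kU_k^2\le4\,\E U_m^2$.

\smallskip\noindent
\emph{Esseen's smoothing inequality} \citep[Section XVI.3, Lemma 2]{Feller}. For a centered real random variable $X$ and $L>0$,
\[
\sup_t|F_X(t)-\Phi(t)|\le\frac1\pi\int_{-1/L}^{1/L}\frac{|\E e^{\ii uX}-e^{-u^2/2}|}{|u|}\,du+\frac{24L}{\pi\sqrt{2\pi}}.
\]

\noindent
\emph{Characterization of weak convergence} \citep[Theorem 18.14]{vdV}. Let $\ell^\infty(T)$ be the space of bounded functions on a set $T$ with the uniform norm, weak convergence being defined by outer expectations. Processes $X_a$ with bounded paths converge weakly in $\ell^\infty(T)$ to a tight limit if and only if their finite-dimensional distributions converge and, for all $r,\delta>0$, there is a finite partition $(T_k)$ of $T$ with
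\begin{equation}\label{eq:crit}
\limsup_{a\to\infty}\PP^*\Big(\max_k\sup_{t,t'\in T_k}|X_a(t)-X_a(t')|>r\Big)\le\delta.
\end{equation}

The space $D(\R^d)$ consists of the functions that have limits in every quadrant and are continuous from above \citep{BW}. Its bounded elements form a closed subspace of $\ell^\infty(\R^d)$, which contains $t\mapsto\xi(I_t)$ for every finite signed measure $\xi$. Uniform convergence implies Skorohod convergence, by taking the identity as time change. Hence, for processes with paths in this subspace, weak convergence in $\ell^\infty(\R^d)$ implies weak convergence in $D(\R^d)$.

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
(i) By \eqref{eq:campbell}, $\E e^{\ii u\ip{G_a}g}=\exp\{-u^2\|g\|_2^2/2+R_a(u)\}$, where
\[
R_a(u)=a\iint\Big(e^{\ii y}-1-\ii y+\frac{y^2}2\Big)\rho(ds)H(dx),\qquad y=\frac{usg(x)}{\sqrt{a\tau_2}}.
\]
The integrand has modulus at most $\min(y^2,|y|^3/6)$, so
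\begin{equation}\label{eq:taylor}
|R_a(u)|\le\frac{u^2}{\tau_2}\iint s^2g(x)^2\min\Big(1,\frac{|usg(x)|}{6\sqrt{a\tau_2}}\Big)\rho(ds)H(dx).
\end{equation}
This tends to $0$ by dominated convergence, which proves (i).

\smallskip
(ii) By scaling, assume $\|g\|_2=1$, and put $L=\beta\|g\|_3^3/\sqrt a$. For $|u|\le1/L$, \eqref{eq:taylor} gives $|R_a(u)|\le L|u|^3/6\le u^2/6$. Since $|e^z-1|\le|z|e^{|z|}$, for these $u$ we have
\[
\big|\E e^{\ii u\ip{G_a}g}-e^{-u^2/2}\big|\le\frac L6|u|^3e^{-u^2/3}.
\]
The smoothing inequality now bounds the error by
\[
\frac{L}{6\pi}\int_\R u^2e^{-u^2/3}\,du+\frac{24L}{\pi\sqrt{2\pi}}\le(0.25+3.05)L\le4L.
\]

(iii) Let $\varphi(y)=(|y|-r)_+$, a nonnegative convex function, and fix a finite set $U\subset\R$. Starting from $\mathcal C_0=\{S\}$, define
\[
\mathcal C_j=\big\{C\cap\{x:x_j\le u\}:\ C\in\mathcal C_{j-1},\ u\in U\big\},\qquad j=1,\dots,d,
\]
so that $\mathcal C_d=\{S\cap I_t:t\in U^d\}$. Fix $j$. Because $G_a$ is centered and independent over disjoint sets, the processes
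\[
u\mapsto G_a(C\cap\{x_j\le u\}),\qquad u\in U\cup\{\infty\},\quad C\in\mathcal C_{j-1},
\]
are martingales for the filtration generated by the restrictions of $G_a$ to $\{x_j\le u\}$. Applying $\varphi$ and taking the maximum over $C$ gives a nonnegative submartingale. By Doob's inequality,
\[
\E\max_{C\in\mathcal C_j}\varphi(G_a(C))^2\le4\,\E\max_{C\in\mathcal C_{j-1}}\varphi(G_a(C))^2 .
\]
Combine these $d$ inequalities and let $U$ increase to $\mathbb Q$. Since $t\mapsto G_a(S\cap I_t)$ is continuous from above, monotone convergence gives the second inequality in
\begin{equation}\label{eq:doob}
r^2\,\PP\big(M_a(S)>2r\big)\le\E\varphi(M_a(S))^2\le4^d\,\E\varphi(G_a(S))^2 .
\end{equation}
The first is Markov's inequality.

Now let $Y\sim N(0,H(S))$. We have $\varphi(y)^2\le y^2-(y^2\wedge r^2)$ and $\E G_a(S)^2=\E Y^2$. The function $y^2\wedge r^2$ is bounded and continuous, so (i) yields
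\[
\limsup_{a\to\infty}\E\varphi(G_a(S))^2\le\E\big[Y^2-(Y^2\wedge r^2)\big]\le\frac{\E Y^4}{r^2}=\frac{3H(S)^2}{r^2}.
\]
Together with \eqref{eq:doob}, this proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:slln}}

\begin{proof}
For bounded measurable $f\ge0$, the process $a\mapsto\ip{\tilde\mu_a}f$ is nondecreasing, and its increments over successive unit intervals are i.i.d.\ with mean $\tau_1\ip Hf$. The strong law and monotonicity give $\ip{\tilde\mu_a}f/a\to\tau_1\ip Hf$ almost surely. Dividing by the case $f=1$ and using linearity, we get $\ip Pf\to\ip Hf$ almost surely for each bounded measurable $f$.

Applied to the countably many $f_i$, this gives $\mathsf d(P,H)\to0$. If $\X=\R$, it gives $P(I_t)\to H(I_t)$ simultaneously for all rational $t$. The limit is a continuous distribution function, so the convergence is uniform on $\R$ by P\'olya's theorem.
\end{proof}

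\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
\textbf{Step 1: Finite-dimensional distributions.}
Since $\E(V_a-1)^2=\varepsilon^2\to0$, we have $V_a\to1$ in probability. Let $f$ be bounded and measurable and put $\bar f=f-\ip Hf$. By \eqref{eq:ratio}, Proposition \ref{prop}(i) and Slutsky's theorem,
\[
\ip{Q_{H,a}}f=\frac{\ip{G_a}{\bar f}}{V_a}\ \overset d\longrightarrow\ N(0,\|\bar f\|_2^2),
\]
which is the law of $\ip\B f$. By linearity in $f$ and the Cram\'er--Wold device, all finite-dimensional distributions of $Q_{H,a}$ converge to those of $\B$. Taking the functions $\mathbf 1_{A_i}/\sqrt{p_i(1-p_i)}$ gives (i). The first claim of (ii) also follows, because $\mathsf d$ metrizes the product topology of $\R^{\mathbb N}$, where weak convergence is the same as finite-dimensional convergence.

\smallskip\noindent
\textbf{Step 2: Convergence in the uniform norm.}
Let $\X=\R^d$. Put $T=\R^d\cup\{\infty\}$, $I_\infty=\R^d$ and $X_a(t)=G_a(I_t)$. The finite-dimensional distributions of $X_a$ converge, by Proposition \ref{prop}(i) and the Cram\'er--Wold device. We verify \eqref{eq:crit}.

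Fix $m\ge2$. Cut the $j$th axis at the quantiles of orders $1/m,\dots,(m-1)/m$ of the $j$th marginal of $H$. This partitions the axis into finitely many single points and open intervals $J$, and each slab $\{x:x_j\in J\}$ has $H$-measure at most $1/m$. Slabs in the same direction are disjoint, so the family $\mathcal S$ of all slabs satisfies
\[
\sum_{S\in\mathcal S}H(S)^2\le\frac dm .
\]
Let the cells $T_k$ be the products of pieces of the $d$ axes, together with $\{\infty\}$.

Suppose that two distinct points $t,t'$ of a cell differ only in coordinate $j$. Then $t_j$ and $t'_j$ lie in the same open interval $J$, so $I_t$ and $I_{t'}$ agree outside the slab $S=\{x_j\in J\}$. Therefore
\[
|X_a(t)-X_a(t')|=|G_a(S\cap I_t)-G_a(S\cap I_{t'})|\le2M_a(S).
\]
Any two points of a cell are joined within it by at most $d$ such moves. By a union bound and Proposition \ref{prop}(iii),
\begin{align*}
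\limsup_{a\to\infty}\PP^*\Big(\max_k\sup_{t,t'\in T_k}|X_a(t)-X_a(t')|>4dr\Big)
&\le\sum_{S\in\mathcal S}\frac{3\cdot4^dH(S)^2}{r^4}\\
&\le\frac{3d\,4^d}{mr^4}.
\end{align*}
As $r$ and $m$ are arbitrary, \eqref{eq:crit} holds, and $X_a$ converges weakly in $\ell^\infty(T)$ to a tight limit.

By \eqref{eq:ratio}, $V_aQ_{H,a}(I_t)=X_a(t)-X_a(\infty)H(I_t)$, which is the image of $X_a$ under a fixed bounded linear map. By the continuous mapping theorem and Slutsky's theorem, $t\mapsto Q_{H,a}(I_t)$ converges weakly in $\ell^\infty(\R^d)$ to a tight limit. Step 1 identifies the limit as a version of $t\mapsto\B(I_t)$. Convergence in $D(\R^d)$ follows as explained in Section \ref{sec:facts}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:be}}

\begin{proof}
The Cauchy--Schwarz inequality gives $\tau_2^2\le\tau_1\tau_3$, that is, $\varepsilon\le\beta/\sqrt a$. Also, $|\Phi(tv)-\Phi(t)|\le2|v-1|$ for all real $t$ and $v$. This is trivial for $v<1/2$, and for $v\ge1/2$ the derivative in $v$ has modulus $|t|\Phi'(tv)\le1/v\le2$. Hence, for independent standard normal variables $Z$ and $W$, conditioning on $W$ gives
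\begin{equation}\label{eq:gauss}
\PP\big(\{Z\le t(1+\varepsilon W)\}\,\triangle\,\{Z\le t\}\big)\le2\varepsilon\,\E|W|\le\frac{2\beta}{\sqrt a}.
\end{equation}

(i) If $\|\bar f\|_2=0$, both variables vanish almost surely. Otherwise we may center and scale $f$ so that $\ip Hf=0$ and $\|f\|_2=1$; then $\|f\|_3\ge1$. Fix $t$ and let $g=f-\varepsilon t$. Multiplying through by $V_a>0$ in \eqref{eq:ratio} gives
\[
\PP\big(\ip{Q_{H,a}}f\le t\big)=\PP\big(\ip{G_a}g\le t\big).
\]
Here $\|g\|_2^2=1+\varepsilon^2t^2$ and
\[
\|g\|_3\le(1+\varepsilon|t|)\|f\|_3\le\sqrt2\,\|g\|_2\|f\|_3 .
\]
By Proposition \ref{prop}(ii), the probability is within $8\sqrt2\,\beta\|f\|_3^3/\sqrt a$ of
\[
\Phi\big(t/\sqrt{1+\varepsilon^2t^2}\big)=\PP(Z-\varepsilon tW\le t).
\]
By \eqref{eq:gauss}, this is within $2\beta/\sqrt a$ of $\Phi(t)$. Since $8\sqrt2+2<14$, (i) follows.

\smallskip
(ii) Let $A_0=\X\setminus(A_1\cup\dots\cup A_n)$. The vector $\mathbf X=(G_a(A_i))_{i=0}^n$ has independent coordinates $X_i$. Fix $\bt\in\R^n$, and write $y_\bullet=y_0+\dots+y_n$ for $y\in\R^{n+1}$. Multiplying through by $V_a$ gives $F_{\bD_a}(\bt)=\PP(\mathbf X\in K)$, where $K$ is the convex polyhedron
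\[
K=\Big\{y\in\R^{n+1}:\ \frac{y_i-p_iy_\bullet}{\sqrt{p_i(1-p_i)}}\le t_i(1+\varepsilon y_\bullet)\ \text{ for }i=1,\dots,n\Big\}.
\]

Let $\mathbf Y$ be independent of $\mathbf X$, with independent coordinates $Y_i\sim N(0,p_i)$, $0\le i\le n$. If $p_i=0$, then $X_i=Y_i=0$ almost surely. Otherwise, Proposition \ref{prop}(ii) with $g=\mathbf 1_{A_i}$ shows that
\[
|\PP(X_i\in J)-\PP(Y_i\in J)|\le\frac{8\beta}{\sqrt{ap_i}}\qquad\text{for every interval }J.
\]
Replace $X_0,\dots,X_n$ by $Y_0,\dots,Y_n$ one at a time. At step $i$, condition on all the other coordinates. By convexity, the vector then lies in $K$ exactly when its $i$th coordinate lies in a fixed, possibly empty, interval. Summing the errors,
\begin{equation}\label{eq:swap}
|\PP(\mathbf X\in K)-\PP(\mathbf Y\in K)|\le\frac{8\beta}{\sqrt a}\sum_{i:\,p_i>0}p_i^{-1/2}.
\end{equation}

Finally, put $W=Y_0+\dots+Y_n$ and $Z_i=(Y_i-p_iW)/\sqrt{p_i(1-p_i)}$ for $1\le i\le n$. Then $W$ is standard normal and $(Z_1,\dots,Z_n)\sim N(0,\Sigma)$. They are jointly Gaussian and uncorrelated, hence independent. Since
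\[
\{\mathbf Y\in K\}=\bigcap_{i=1}^n\{Z_i\le t_i(1+\varepsilon W)\},
\]
applying \eqref{eq:gauss} to each $i$ gives $|\PP(\mathbf Y\in K)-F_{\bZ}(\bt)|\le2n\beta/\sqrt a$. Adding \eqref{eq:swap} proves (ii).
\end{proof}

\end{document}
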